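# When Siloed Sample Selection Reverses Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering synthetic data against a local reference can collapse a recursively trained model, even when all data accumulate. The proposed remedy is for data silos to build a shared reference. We prove that none is needed, and we determine the cost of doing without one. First, with three or more silos, fixed selection rules are unbiased for every split of the data exactly when they act like a balanced matching between one real record and the candidates. Second, suitable matching rules recover the global distribution almost surely without communication. Three candidates per batch suffice, and two do not. Third, suppose that each of $K\ge3$ silos keeps at least a fraction $\alpha>1/K$ of its candidates. On finite alphabets, the optimal power-law exponent of recovery for memoryless verifiers with subpolynomial batches is exactly

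$$\min\left\{\frac12,\ \frac{1-\alpha}{\alpha(K-1)}\right\}.$$

With larger batches, the same method gives polynomial Wasserstein rates for continuous data.

## 1 Introduction

Generative models trained on their own outputs lose the tails of the data distribution (Shumailov et al., 2024). Two standard defenses are to accumulate all past data (Gerstgrasser et al., 2024) and to verify synthetic samples before using them (Feng et al., 2025). Qiao et al. (2026) showed that the second defense can undo the first. A hospital or a bank sees only part of the population. If it keeps the samples nearest to its own target, the covariance of an accumulating Gaussian model decays polynomially to zero.

Qiao et al. respond by having the silos construct Wasserstein proxies for the missing global reference. Their convergence theorems concern the computation of these proxies, and their evidence about the training loop is experimental. Other analyses of selection find convergence to what the verifiers prefer, such as reward maximizers (Ferbach et al., 2024), a mixture of high-reward regions (Falahati et al., 2026), or the verifier's own estimate (Yi et al., 2025). This leaves open whether local selection has to be biased.

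> **(Q1)** *Which local selection rules preserve the global distribution, however it is split among the silos?*

Section 3.1 answers **Q1** with a characterization. A silo should place one of its records among the candidates, match all the points without regard to which is real, and keep the record's partners. Every unbiased choice of fixed rules has the same mean effect as a rule of this form. Since random selection is also unbiased, we need more.

> **(Q2)** *Can silos that never communicate drive a wrong model to the global distribution, and how fast?*

Section 4 answers the first part of **Q2** positively, both for nonparametric learners and for the Gaussian learner of Qiao et al. Section 3.2 gives the optimal rate. All convergence results concern the last iterate of the random process with finite batches, and no real record is added to the training pool during the recursion. Appendix A discusses related work.

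## 2 Preliminaries

**Data Silos.** Silo $k\in\{1,\dots,K\}$ holds a distribution $Q_k$ on a space $\mathcal X$, such as the empirical law of its records. We call $(Q_1,\dots,Q_K)$ a *fragmentation* of the global distribution $Q=\frac1K\sum_kQ_k$. The $Q_k$ may have disjoint supports or be point masses. We write $\nu f=\int f\,d\nu$, and $\mathbb W_p$ for the Wasserstein distance.

**The Accumulate Paradigm.** At generation $t\ge0$ the training pool has $S_t\ge1$ points, with empirical measure $P_t$. A learner fits a model $\mu_t$ to it.

- *Sampling.* Each silo independently draws $N_t$ i.i.d. candidates from $\mu_t$.
- *Selecting.* Each silo keeps $n_t\ge1$ of its candidates.
- *Learning.* The kept candidates join the pool, and the model is refitted.

If $Y_t$ is the empirical measure of the kept candidates, then

$$P_{t+1}=(1-\eta_t)P_t+\eta_tY_t,\qquad \eta_t=Kn_t/S_{t+1}.\tag{1}$$

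We write $\mathbb E_t$ for expectation given the history that determines $P_t$ and $\mu_t$.

**Local Rules.** A *local rule* chooses the kept candidates using only $Q_k$, the current batch, and fresh independent randomness. It may depend on $k$ and $t$, but it sees neither other silos nor earlier batches. A *scheme* consists of deterministic sequences $N_t,n_t$ and local rules. It is *fixed* if none of these depends on $t$. The *mean output* of a fixed scheme is $\mathcal T(\mu)=\mathbb E[Y_t\mid\mu_t=\mu]$.

## 3 Theoretical Foundations

### 3.1 Only Matchings Are Unbiased

A fixed scheme is *unbiased* if $\mathcal T(Q)=Q$ for every $Q$ and every fragmentation of it.

**Definition 1 (Matching Rule).** A matching rule assigns to each $z=(z_0,\dots,z_N)$ a matrix $W(z)\in[0,1]^{(N+1)\times(N+1)}$ with zero diagonal and all row and column sums equal to $n$. Permuting the points must permute the rows and columns in the same way. Silo $k$ draws a record $z_0\sim Q_k$, calls its candidates $z_1,\dots,z_N$, and keeps a random $n$-subset that contains $z_j$ with probability $W_{0j}(z)$.

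Such a subset exists because a vector in $[0,1]^N$ with sum $n$ is an average of indicators of $n$-subsets.

> **Theorem 1 (Characterization of Unbiased Selection).** Let $K\ge3$, and consider finitely supported distributions on any set $\mathcal X$. A fixed scheme is unbiased if and only if there is a matching rule which, used by all silos, has the same mean output for every fragmentation and every model.

The proof is in Appendix B.2. It shows that a silo with a million records has no more mean effect than it could obtain by consulting one at random.

The column sums are what nearest-neighbor selection violates, since an outlier has a nearest neighbor but is rarely one itself. For example, if $\mu=Q$ gives mass $p$ to one of two symbols, keeping the nearest of $N\ge2$ candidates outputs that symbol with probability only $O(p^2)$.

> **Corollary 1.** Let $K\ge3$, let $\mathcal X$ be finite with at least two symbols, and let $\mu_t=P_t$. Suppose that, from some initial pool, a fixed scheme gives $P_t\to Q$ almost surely for every fragmentation of every $Q$. Then the scheme is unbiased and $N\ge3$.

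### 3.2 The Optimal Rate of Recovery

Let $\mathcal X$ be finite with at least two symbols, and let $\mu_t=P_t$, the maximum likelihood fit. For $\alpha\in(0,1)$, call a scheme *$\alpha$-admissible* if $n_t\ge\alpha N_t$ and $N_t=t^{o(1)}$. Its rules may be biased, vary with time, and be discontinuous in the local data.

**Definition 2 (Recovery Exponent).** A scheme *attains* $\gamma>0$ if, for every initial pool and all $b,\delta>0$, there is a constant $C$ such that

$$\mathbb P\big(\|P_t-Q\|_1\le Ct^{-\gamma}\ \text{ for all }t\ge1\big)\ge1-\delta.$$

This must hold for every fragmentation of every $Q$ that is supported on the symbols of the initial pool and has no nonzero mass below $b$.

Set

$$\psi=\frac{1-\alpha}{\alpha(K-1)},\qquad\text{with }\psi=\infty\text{ when }K=1.$$

> **Theorem 2 (Optimal Recovery Exponent).**
>
> (i) For every $K$, each $\gamma<\min\{1/2,\psi\}$ is attained by an $\alpha$-admissible scheme.
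>
> (ii) If $K\ge3$ and $\alpha>1/K$, no $\alpha$-admissible scheme attains any $\gamma>\min\{1/2,\psi\}$.

The proofs are in Appendices B.3 and B.4. A verifier that holds all the data ($K=1$) attains every exponent below $1/2$. Three or more isolated silos can do so exactly when $\alpha\le2/(K+1)$. For $K=10$ and $\alpha=1/4$, the values in the experiments of Qiao et al., the optimal exponent is $1/3$.

The formula comes from a supply constraint. A silo that alone holds a symbol of global mass $p$ sees it with frequency $Kp$. Moving its output a fraction $c$ of the way toward its own data requires frequency $p+c(K-1)p$, while selection can supply at most $p/\alpha$. Hence $c\le\psi$. The lower bound shows that every successful scheme is asymptotically of this linear form, after averaging over time. The constraint then binds even when all silos happen to hold identical data.

## 4 Methodology

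### 4.1 Kernel Matching

Let $\mathcal X$ be a compact metric space. Let $\Phi$ be a continuous map from $\mathcal X$ into the unit ball of a separable Hilbert space, with $\nu\mapsto\nu\Phi$ injective on probability measures. Such a map always exists, and on a compact subset of $\mathbb R^d$ the Gaussian kernel provides one.

**Scheme A.** Fix $N\ge3$ and $1\le n<N$. Put $\alpha=n/N$ and $\omega=\min\{\alpha,1-\alpha\}/6$. Given $z_0,\dots,z_N$, let

$$\kappa_{ij}=\langle\Phi(z_i),\Phi(z_j)\rangle,\qquad R_i=\sum_{l\ne i}\kappa_{il},\qquad R=\sum_iR_i.$$

Use the matching rule with off-diagonal entries

$$W_{ij}=\alpha+\omega\tilde\kappa_{ij},\qquad\tilde\kappa_{ij}=\kappa_{ij}-\frac{R_i+R_j}{N-1}+\frac{R}{N(N-1)}.$$

The matrix $\tilde\kappa$ is the U-centering of Székely and Rizzo (2014).

**Assumption 1.** The learner tracks the pool and does not suppress any region:

- (a) Almost surely, $\delta_t=\|\mu_t\Phi-P_t\Phi\|\to0$ and $\sum_{t\ge1}\delta_t/t<\infty$.
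- (b) For every open ball there is a measurable $\varphi:\mathcal X\to[0,1]$, vanishing outside it, such that almost surely $\sum_t\mu_t\varphi=\infty$ and $\mu_t\varphi\ge(1-o(1))P_t\varphi$.

One example is $\mu_t=(S_tP_t+\nu)/(S_t+1)$, for any $\nu$ of full support. Another is $\mu_t=P_t$ on a finite alphabet whose symbols all appear initially. A third, for Lipschitz $\Phi$ on a flat torus, is Gaussian smoothing with polynomially shrinking bandwidth, mixed with the uniform law at weight $1/S_t$. There one takes $\varphi$ to be the first Dirichlet eigenfunction of a small ball, extended by zero. Smoothing it at bandwidth $h$ gives at least $e^{-Ch^2}\varphi$.

> **Theorem 3 (Recovery Without Communication).** Under Assumption 1, for every $K$, every fragmentation of every $Q$, and every initial pool, Scheme A satisfies almost surely
> $$\mathbb W_p(P_t,Q)\to0\quad\text{and}\quad\mathbb W_p(\mu_t,Q)\to0\qquad(1\le p<\infty).$$

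The proof is in Appendix B.5. The theorem allows an initial pool that has already collapsed to a point, silos with one record each, and rejection of only one candidate per batch. By Corollary 1, the condition $N\ge3$ is sharp.

### 4.2 Sorted Pairing for the Gaussian Learner

Now let $\mathcal X=\mathbb R^d$ and $\mu_t=\mathcal N(m_t,\Sigma_t)$, where $m_t$ and $\Sigma_t$ are the mean and covariance of $P_t$.

**Scheme B.** Draw one record, three candidates, and a uniformly random direction. Sort the four points along this direction, breaking ties at random. Pair the first two and the last two, and keep the record's partner.

> **Theorem 4 (Gaussian Recovery).** Let $Q=\mathcal N(m^*,\Sigma^*)$ with $\Sigma^*\succ0$. There is an $\varepsilon>0$ such that, for every fragmentation and every initial pool with $\Sigma_0\succ0$, Scheme B satisfies
> $$\mathrm{KL}(Q\,\|\,\mu_t)=O(t^{-\varepsilon})\quad\text{almost surely}.$$
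> In particular, $m_t\to m^*$ and $\Sigma_t\to\Sigma^*$.

The proof is in Appendix B.6. The full covariance is recovered even if each silo sees only a thin slice of the Gaussian.

### 4.3 Partial Assignment

The fast scheme uses growing batches and is unbiased only asymptotically.

**Scheme C.** Fix $0<c<\min\{1,\psi\}$, and put $m=\lfloor cn\rfloor$ and $M=N-n+m$.

1. Keep the first $n-m$ candidates without examining them.
2. Draw $m$ i.i.d. records from $Q_k$.
3. From the other $M$ candidates, keep $m$ so that as many records as possible are paired one-to-one with an equal candidate. Break ties by index.

When $N\to\infty$ and $n/N\to\alpha$, the choice of $c$ gives

$$\theta_0:=\lim\frac{Km}{M}=\frac{Kc}{1/\alpha-1+c}<1.\tag{2}$$

Near $Q$, every record is therefore likely to find a partner. Selection then imitates the addition of a fraction $c$ of fresh real data.

On $[0,1]^d$, we treat the dyadic cells of side $2^{-\ell_t}$ as symbols, where $\ell_t=\lfloor\gamma\log_2S_t\rfloor$. The learner is uniform within each cell $C$ and gives it mass proportional to $\max\{P_t(C),\,2^{-d\ell_t}/(t+1)\}$. We take $n_t=\lceil\lambda S_t/K\rceil$ and $N_t=\lfloor n_t/\alpha\rfloor$.

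> **Theorem 5 (Wasserstein Rate).** Let $Q$ have a continuous positive density on $[0,1]^d$, and let $0<\gamma<\min\{\psi,1/2,1/d\}$. Choose $c\in(\gamma,\min\{1,\psi\})$ and $\lambda>0$ small enough in terms of $c$ and $\gamma$. For every fragmentation and every initial pool, Scheme C satisfies almost surely
> $$\mathbb W_1(P_t,Q)+\mathbb W_1(\mu_t,Q)=O(S_t^{-\gamma}).$$

The proof is in Appendix B.7. Every $S$-point measure is at distance $\Omega(S^{-1/d})$ from $Q$, because $S$ balls of a small multiple of that radius cover at most half of its mass. Thus, when $d\ge\max\{2,1/\psi\}$, the synthetic pool approaches the best exponent possible for any dataset of its size.

## 5 Computational Complexity

Per silo and generation, Scheme A uses $O(N^2)$ kernel evaluations and Scheme B uses $O(d)$ arithmetic operations. Scheme C needs $O(N\log N)$ comparisons of symbols. In all three, a silo releases only the candidates it keeps.

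## 6 Lessons Learned

**Biased References Need Not Cause Collapse.** Under a matching rule, the mean output depends on the silos only through $Q$. Their biases cancel in the shared pool, however skewed they are.

**Isolation Costs Speed.** In the setting of Theorem 2, each silo needs about $(K+1)/2$ candidates per kept sample to reach the exponent $1/2$. Harsher selection speeds recovery when the rule is designed for it.

## Impact Statement

**Limitations.** Absence of communication does not imply privacy. If $Q$ is the empirical law of sensitive records, recovering it reveals them. Theorem 2(ii) does not cover verifiers with memory or polynomially large batches, and we do not determine the optimum for $K=2$ or $\alpha\le1/K$. Theorem 3 gives no rate. All silos are assumed honest, and we have run no experiments.

## A Related Work

### A.1 Model Collapse

Accumulation bounds the error of recursive training (Gerstgrasser et al., 2024), and a continuing supply of real data can remove it (Bakshi and Chakraborty, 2026). Hardt (2026, Proposition 15) shows at the population level that an accumulating pool converges with exponent equal to the fresh share of each addition. The last step of Appendix B.3 is a stochastic version of that calculation. Theorem 2 identifies the share that siloed selection can imitate.

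### A.2 Data Selection

The closest work is Qiao et al. (2026), from whom we take the silo problem and the combination of accumulation with a selection budget. Falahati et al. (2026) show that several rewards can sustain several high-reward regions. Yi et al. (2025) and Sheen and Zhou (2026) study verified regression with a single verifier. González et al. (2025) prove Wasserstein guarantees for Private Evolution, which aggregates nearest-neighbor votes from the whole dataset and uses an oracle to perturb candidates.

**Research Gap.** To our knowledge, earlier work neither characterizes unbiased local selection nor determines the optimal rate at which isolated verifiers can recover their pooled distribution.

### A.3 Matchings and Urns

Pairing pooled samples without regard to their origin underlies the test of Rosenbaum (2005). The four-point comparison in Scheme B is that of Lehmann (1951). The mean update of a matching rule resembles the copula recursions of Hahn et al. (2018), and that of Scheme A is a birth–death dynamics of the kind studied by Rotskoff et al. (2019). Laslier and Laslier (2017) find a separation between two and three draws in a tournament urn. The use of three components to force linearity is familiar from opinion pooling (Aczél and Wagner, 1980). Step 3 of Appendix B.4 is in the spirit of Pemantle (1990).

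## B Proofs

### B.1 Auxiliary Lemmata

**Lemma 1 (Robbins and Siegmund, 1971).** Let $U_t,a_t,b_t,d_t$ be nonnegative and adapted, with $\mathbb E_tU_{t+1}\le(1+a_t)U_t+b_t-d_t$. If $\sum(a_t+b_t)<\infty$ almost surely, then almost surely $U_t$ has a finite limit and $\sum d_t<\infty$.

**Lemma 2 (Freedman, 1973).** Let $\xi_t\ge0$ be uniformly bounded and known at time $t+1$. On $\{\sum\mathbb E_t\xi_t=\infty\}$, the ratio $\sum_{t<T}\xi_t\big/\sum_{t<T}\mathbb E_t\xi_t$ tends to $1$ almost surely.

**Lemma 3 (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it).** Suppose the entries of a martingale difference array are bounded by constants tending to $0$, and the row sums of their conditional variances tend to $1$ in probability. Then the row sums converge in law to $\mathcal N(0,1)$.

**Lemma 4 (Fournier and Guillin, 2015, Theorem 1).** The empirical measure of $j$ i.i.d. points in $[0,1]^d$ has expected $\mathbb W_1$ distance at most $C_d\,j^{-1/\max\{d,2\}}\log(j+1)$ from their law.

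### B.2 Proof of Theorem 1 and Corollary 1

**Step 1: Matching rules are unbiased.** Averaging over silos replaces the law of $z_0$ by $Q$. If $\mu=Q$, all $N+1$ points are i.i.d. For any equivariant $W$ with column sums $c_j(z)$, exchangeability gives

$$\mathcal T(Q)f=\frac1n\,\mathbb E\sum_jW_{0j}f(z_j)=\frac1{n(N+1)}\,\mathbb E\sum_jc_j(z)f(z_j).\tag{3}$$

When $c_j\equiv n$, this equals $Qf$.

**Step 2: Unbiasedness forces linearity.** Take an unbiased scheme. Let $R_k(a,\mu)$ be the mean output of silo $k$ when it holds $a$. Fix $j\ne k$, a model $\mu$, and distributions with $a+b=a'+b'=2\nu$. Put $\mu_s=(1-s)\nu+s\mu$.

For $0\le s\le(K-2)/K$, give every other silo the distribution $\nu+\frac{Ks}{K-2}(\mu-\nu)$. The global distribution is then $\mu_s$, whether silos $j,k$ hold $(a,b)$ or $(a',b')$. Hence

$$R_j(a,\mu_s)+R_k(b,\mu_s)=R_j(a',\mu_s)+R_k(b',\mu_s).$$

Both sides are polynomials in $s$, since the batch has $N$ i.i.d. entries. The identity therefore also holds at $s=1$.

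Taking $(a',b')=(b,a)$ shows that $R_j(\cdot,\mu)-R_k(\cdot,\mu)$ is constant. Taking $a'=b'=\nu$ then gives $R_k(a,\mu)+R_k(b,\mu)=2R_k(\nu,\mu)$.

Restrict a coordinate of $R_k(\cdot,\mu)$ to a segment and subtract its linear interpolant. The resulting bounded function $g$ on $[0,1]$ satisfies $g(s/2)=g((1+s)/2)=g(s)/2$. Thus $\sup|g|\le\frac12\sup|g|$, so $g=0$ and $R_k(\cdot,\mu)$ is affine. With $\bar R=\frac1K\sum_kR_k$, we obtain

$$\mathcal T(\mu)=\bar R(Q,\mu)=\sum_uQ(u)\,\bar R(\delta_u,\mu).\tag{4}$$

**Step 3: The column sums.** Choose a silo's rule uniformly at random. Run it with local distribution $\delta_{z_i}$ on the other $N$ points of $z$, in random order. Let $W_{ij}(z)$ be the probability that it keeps $z_j$. This matrix is equivariant, has zero diagonal and row sums $n$, and produces the mean output (4).

By (3), the symmetric function $\sum_j(c_j(z)-n)f(z_j)$ has mean zero under every i.i.d. law on a given finite set. That mean is a homogeneous polynomial in the masses, whose coefficients are positive multiples of the function's values. So the function vanishes. Equal points have equal column sums by equivariance. Taking $f=\mathbf 1_{\{z_j\}}$ therefore gives $c_j(z)=n$. ∎

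**Proof of Corollary 1.** By the martingale strong law, $P_t-\frac1t\sum_{u<t}\mathcal T(P_u)\to0$. Since $\mathcal T$ is continuous, $P_t\to Q$ implies $\mathcal T(Q)=Q$. So the scheme is unbiased.

If $n=N$, then $P_t$ is a bounded martingale and cannot converge almost surely to any $Q\ne P_0$. It remains to exclude $N=2$, $n=1$. A doubly stochastic $3\times3$ matrix with zero diagonal satisfies $W_{01}+W_{10}=1$. By Theorem 1, $\mathcal T(\mu)(x)=\mu(x)f(x)$, where $f(x)=2\,\mathbb E\,W_{01}(u,x,y)$ with independent $u\sim Q$ and $y\sim\mu$. Exchanging $u$ and $x$ gives $Qf=1$.

Take $Q\ne P_0$ with full support. Convergence requires $P_0$ to have full support too. By (1) and concavity of the logarithm,

$$\mathbb E_t\sum_xQ(x)\log\frac{P_{t+1}(x)}{P_t(x)}\le\eta_t(Qf-1)=0.$$

More strongly, the weighted AM–GM inequality shows that $\Gamma_t=\prod_xP_t(x)^{Q(x)}$ satisfies $\mathbb E_t\Gamma_{t+1}\le\Gamma_t(1-\eta_t+\eta_tQf)=\Gamma_t$. Bounded convergence would then give $\prod_xQ(x)^{Q(x)}\le\Gamma_0$, contradicting $\mathrm{KL}(Q\|P_0)>0$. ∎

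### B.3 Proof of Theorem 2(i)

Use Scheme C with $\gamma<c<\min\{1,\psi\}$, $N_t=\lceil\log^2(t+3)\rceil$ and $n_t=\lceil\alpha N_t\rceil$. Then $S_t=t^{1+o(1)}$ and $\eta_t=t^{-1+o(1)}$. Fix $\theta_0<\theta_1<\theta_2<1$, with $\theta_0$ from (2). All estimates below are uniform over the fragmentations in Definition 2.

**Step 1: Underrepresented symbols grow.** Fix $x$ with $Q(x)\ge b$. Write $y_t=P_t(x)$, $Z_t=S_ty_t$ and $\Delta_t=Z_{t+1}-Z_t$. Let $A_k\sim\mathrm{Bin}(m,Q_k(x))$ and $B\sim\mathrm{Bin}(M,y)$ be independent, and put $A=\sum_kA_k$.

In the assignment step, silo $k$ keeps on average at least $\mathbb E\min(A_k,B)$ copies of $x$. Since $\sum_k\min(A_k,B)\ge\min(A,B)$,

$$\mathbb E_t\Delta_t\ge K(n-m)y_t+g(y_t),\qquad g(y)=\mathbb E\min(A,B).$$

The function $g$ is the Bernstein polynomial of a concave sequence, so it is concave, and $g(0)=0$. At $y=\theta_2Q(x)$ we have $\mathbb EB\ge\mathbb EA=KmQ(x)$ for large $t$, and both standard deviations are $O(\sqrt N)$. Thus $g(\theta_2Q(x))\ge(1-o(1))KmQ(x)$. By concavity, there is a $\beta>0$ such that, for large $t$,

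$$\mathbb E_t\Delta_t\ge(1+\beta)Kn_ty_t\qquad\text{whenever }y_t\le\theta_2Q(x).\tag{5}$$

**Step 2: They recover and stay recovered.** Put $\lambda_t=Kn_t/S_t$, so $\sum\lambda_t=\infty$. As $Z_t\ge1$, the unexamined candidates include $x$ with conditional probability at least $1-(1-1/S_t)^{K(n-m)}$. This deterministic sequence is not summable. Hence $Z_{t_1}\ge4/(\alpha\beta)$ with probability tending to $1$ as $t_1\to\infty$.

The increment $\Delta_t$ is at most the number of candidates equal to $x$, which is $\mathrm{Bin}(KN,y_t)$. Therefore $\mathbb E_t(\Delta_t/Z_t)^2\le\lambda_t/(\alpha Z_t)+\lambda_t^2/\alpha^2$. Now use (5) and $1/(1+u)\le1-u+u^2$. For large $t$ with $Z_t\ge4/(\alpha\beta)$ and $y_t\le\theta_2Q(x)$,

$$\mathbb E_t\frac1{y_{t+1}}\le\frac{1+\lambda_t}{y_t}\Big(1-(1+\beta)\lambda_t+\frac{\beta\lambda_t}4+\frac{\lambda_t^2}{\alpha^2}\Big)\le\frac{1-\beta\lambda_t/2}{y_t}.$$

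Given $Z_{t_1}\ge4/(\alpha\beta)$, the probability that $y_t\le\theta_2Q(x)$ throughout $[t_1,t_2]$ is thus at most $S_{t_1}\prod_{t_1\le t<t_2}(1-\beta\lambda_t/2)$. This tends to $0$ as $t_2\to\infty$.

By (5), $y_t$ has nonnegative drift below $\theta_2Q(x)$. To fall from above this level to below $\theta_1Q(x)$, its martingale part must drop by at least $(\theta_2-\theta_1)b-\sup_{t\ge t_1}\eta_t$. By Doob's inequality, this happens after $t_1$ with probability $O(\sum_{t\ge t_1}\eta_t^2)=o(1)$.

A union bound over symbols gives a deterministic $t_2$ such that, with probability at least $1-\delta/2$, we have $P_t\ge\theta_1Q$ for all $t\ge t_2$.

**Step 3: The rate.** Suppose $P_t\ge\theta_1Q$. For each silo and each $x$ in the support of $Q$, the expected supply of $x$ exceeds the expected demand by at least $(\theta_1M-Km)b=\Omega(N_t)$. By Hoeffding's inequality, every record is paired except with probability $O(t^{-3})$. With $c_t=m/n\to c$,

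$$\mathbb E_tY_t=(1-c_t)P_t+c_tQ+O(t^{-3}).$$

So $e_t=\|P_t-Q\|_2^2$ satisfies $\mathbb E_te_{t+1}\le(1-c_t\eta_t)^2e_t+C\eta_t^2$. Since $S_t/S_{t+1}=1-\eta_t$ and $c>\gamma$, we have $(1-c_t\eta_t)S_{t+1}^\gamma\le S_t^\gamma$ for large $t$. Enlarge $t_2$ accordingly, and set

$$U_t=S_t^{2\gamma}e_t+C\sum_{u\ge t}S_{u+1}^{2\gamma}\eta_u^2.$$

The series converges because $\gamma<1/2$. Started at $t_2$ and stopped when $P_t\ge\theta_1Q$ first fails, $U_t$ is a nonnegative supermartingale with bounded initial value. By the maximal inequality it stays below a constant with probability at least $1-\delta/2$. Since $S_t\ge t$, the scheme attains $\gamma$. ∎

### B.4 Proof of Theorem 2(ii)

Suppose an $\alpha$-admissible scheme attains $\gamma>\min\{1/2,\psi\}$. The hypothesis $\alpha>1/K$ means $\psi<1$. Use two symbols $0,1$, each appearing once in the initial pool. Write $x_t=P_t(1)$, $q_k=Q_k(1)$ and $\bar q=\frac1K\sum q_k$, and fix $p=1/(2K)$.

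Admissibility gives $S_t=t^{1+o(1)}$ and $\eta_t=t^{-1+o(1)}$. Hence, as $s\to\infty$ and uniformly in $t>s$,

$$L_{s,t}:=\sum_{u=s}^{t-1}\eta_u=\log(S_t/S_s)+o(1).$$

Let $r_{k,t}(y,x)$ be the expected fraction of ones kept by silo $k$ when $q_k=y$ and $x_t=x$. As a function of $x$, it is a Bernstein polynomial of degree $N_t$ with coefficients in $[0,1]$. A silo also cannot keep more ones than it receives. Therefore

$$0\le r_{k,t}\le x/\alpha,\qquad|\partial_xr_{k,t}|\le N_t,\qquad|\partial_x^2r_{k,t}|\le2N_t^2.\tag{6}$$

**Step 1: Approximate unbiasedness.** For large $s$ and $s<t\le s^2$, define

$$G_k(y,x)=\sum_{u=s}^{t-1}\eta_u\big(r_{k,u}(y,x)-x\big).$$

By (6), its first two $x$-derivatives are bounded by $s^{o(1)}$.

Take any $q$ with $\bar q\in[p,2p]$. With probability at least $1/2$ we have $|x_u-\bar q|\le Cu^{-\gamma}$ for all $u$, where $C$ does not depend on $q$. The martingale part of $x_t-x_s$ has variance at most $s^{-1+o(1)}$, so with probability at least $3/4$ its size is at most $s^{-1/3}$.

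Sum (1) along a path on which both events occur, and use (6) to replace each $x_u$ by $\bar q$. With $\kappa=\frac13\min\{\gamma,1/3\}$, this gives the deterministic bound

$$\Big|\sum_kG_k(q_k,\bar q)\Big|\le s^{-2\kappa},\tag{7}$$

uniformly in $q$ and $t$ for large $s$.

**Step 2: The restoring force is at most $\psi$.** Let $h=p/\lceil s^\kappa\rceil$, $p'=p+h/K$ and $\epsilon=s^{-\kappa/2}$. For $q$ with $\bar q=p$, put

$$A(q)=-\frac1K\sum_k\partial_xG_k(q_k,p).$$

By (7) and Taylor's formula, $\sum_kG_k(q_k,p')=-hA(q)+O(h\epsilon)$. Increasing $q_j$ by $h$ gives a valid fragmentation with mean $p'$, because $q_j\le Kp=1/2$. Apply (7) to it and subtract:

$$G_j(q_j+h,p')-G_j(q_j,p')=hA(q)+O(h\epsilon).\tag{8}$$

So any single coordinate of $q$ determines $A(q)$ up to $O(\epsilon)$. Since $K\ge3$, consecutive vectors in the list

$$q,\qquad(q_1,Kp-q_1,0,\dots,0),\qquad(0,Kp,0,\dots,0)$$

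share a coordinate. Hence $A(q)=A+O(\epsilon)$ for all $q$ with mean $p$, where $A=A(p,\dots,p)$.

Sum (8) over $q_j=p,p+h,\dots,Kp-h$, and replace $p'$ by $p$ at a cost of $O(\epsilon)$. Then average over $j$ and use (7) at $(p,\dots,p)$:

$$\frac1K\sum_jG_j(Kp,p)=(K-1)pA+O(\epsilon).$$

By (6), the left side lies between $-pL_{s,t}$ and $p(1/\alpha-1)L_{s,t}$. Thus $-L_{s,t}-O(\epsilon)\le A\le\psi L_{s,t}+O(\epsilon)$.

From now on all silos hold $q_k=p$. Put $\bar r_u(x)=\frac1K\sum_kr_{k,u}(p,x)$ and $a_u=1-\bar r_u'(p)$, so that $A=\sum_{u=s}^{t-1}\eta_ua_u$. Concatenate the windows $[s,s^2],[s^2,s^4],\dots$, whose errors sum to $o(1)$. Uniformly in $t>s$,

$$-L_{s,t}-o(1)\le\sum_{u=s}^{t-1}\eta_ua_u\le\psi L_{s,t}+o(1).\tag{9}$$

**Step 3: This force cannot erase the sampling noise.** Let $\pi_t=\exp(-\sum_{u=s}^{t-1}\eta_ua_u)$. By (9), for large $s$,

$$\tfrac12(S_s/S_t)^\psi\le\pi_t\le2S_t/S_s.\tag{10}$$

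Let $T_1$ be the first time with $S_{T_1}\ge2S_s$. Then $T_1=s^{1+o(1)}$ and $S_{T_1}\le3S_s$.

Decrease $\gamma$ slightly, keeping $\gamma>\min\{1/2,\psi\}$. Almost surely, $|x_t-p|\le t^{-\gamma}$ for all large $t$. If $\psi\ge1/2$, set $T=T_1$. Otherwise set $T=s^J$, for a fixed integer $J\ge2$ with $J(\gamma-\psi)\ge1$. In both cases (10) shows that $w_t=\eta_t^2/\pi_{t+1}^2$ satisfies

$$\max_{s\le t<T}w_t\le s^{-2+o(1)},\qquad\sum_{s\le t<T}w_t\le s^{-1+o(1)}.\tag{11}$$

Let $v_t(x)$ be the variance of $Y_t(1)$ given $x_t=x$. Each silo's second moment is also a Bernstein polynomial, so $v_t$ is $3N_t$-Lipschitz. The Cramér–Rao inequality for $KN_t$ Bernoulli observations gives

$$v_t(p)\ge\frac{p(1-p)(1-a_t)^2}{KN_t}.$$

By (9), $\sum_{s\le t<T_1}\eta_t(1-a_t)\ge(1-\psi)/2$ for large $s$. Also $\pi_t\le6$ for $t\le T_1$. Cauchy–Schwarz on this window gives

$$V:=\sum_{s\le t<T}w_tv_t(p)\ge s^{-1-o(1)}.\tag{12}$$

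Run two copies $x_t,x_t'$ that agree up to time $s$ and are conditionally independent afterwards. Let $\tau$ be the first $t\ge s$ at which either is farther than $t^{-\gamma}$ from $p$. Each copy has the original law, so $\mathbb P(\tau=\infty)\to1$ as $s\to\infty$. For $s\le t<\tau$, the difference $D_t=x_t-x_t'$ obeys

$$D_{t+1}=(1-\eta_t\tilde a_t)D_t+\eta_t\xi_t.$$

Here $\tilde a_t$ is known at time $t$, and $|\tilde a_t-a_t|\le2N_t^2t^{-\gamma}$ by the mean value theorem. The noise satisfies $|\xi_t|\le2$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2=2v_t(p)+O(N_tt^{-\gamma})$.

Consequently $\Pi_t=\prod_{u=s}^{t-1}(1-\eta_u\tilde a_u)=(1+o(1))\pi_t$, uniformly for $t\le\tau$. Consider the martingale sum

$$Z=\sum_{s\le t<\min\{\tau,T\}}\frac{\eta_t\xi_t}{\Pi_{t+1}}.$$

By (11) and (12), its increments are uniformly $o(\sqrt V)$. On $\{\tau=\infty\}$, its conditional variances sum to $(2+o(1))V$. Lemma 3 shows that $Z/\sqrt{2V}$ converges in law to $\mathcal N(0,1)$.

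On $\{\tau=\infty\}$, however, $|Z|=|D_T|/\Pi_T\le CT^{-\gamma}(S_T/S_s)^\psi$. If $\psi\ge1/2$, this is $O(s^{-\gamma})$ with $\gamma>1/2$. Otherwise it is at most $s^{-J(\gamma-\psi)+o(1)}\le s^{-1+o(1)}$. In both cases (12) gives $Z/\sqrt V\to0$ in probability, a contradiction. ∎

### B.5 Proof of Theorem 3

**Step 1: The mean output.** Direct summation shows that $\tilde\kappa$ is symmetric, that its off-diagonal row sums vanish, and that $|\tilde\kappa_{ij}|\le4N/(N-1)\le6$. So $W$ is a matching rule.

The matrix $\tilde\kappa$ is unchanged when terms $a_i+a_j$ are added to $\kappa_{ij}$. We may therefore replace $\Phi$ by $\Phi-\mu_t\Phi$. Given $z_0,z_1$, every off-diagonal entry other than $\kappa_{01}=\kappa_{10}$ then has mean zero. It follows that

$$\mathbb E_t[\tilde\kappa_{01}\mid z_0,z_1]=\frac{N-2}{N}\,\big\langle\Phi(z_0)-\mu_t\Phi,\ \Phi(z_1)-\mu_t\Phi\big\rangle.$$

With $\rho=\omega(N-2)/(\alpha N)\in(0,1/6]$, averaging over silos gives

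$$\mathbb E_tY_t=f_t\,\mu_t,\qquad f_t(x)=1+\rho\,\langle Q\Phi-\mu_t\Phi,\ \Phi(x)-\mu_t\Phi\rangle\ge\tfrac13.\tag{13}$$

**Step 2: The error has a limit.** Let $e_t=Q\Phi-P_t\Phi$, and let $C_t\succeq0$ be the covariance operator of $\Phi$ under $\mu_t$. By (1) and (13),

$$\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-2\rho\eta_t\langle e_t,C_te_t\rangle+O(\eta_t\delta_t+\eta_t^2).$$

Since $\eta_t\sim1/t$, Assumption 1(a) and Lemma 1 show that $\|e_t\|^2$ converges almost surely to some $E$. Then $\|Q\Phi-\mu_t\Phi\|^2\to E$ as well.

**Step 3: The limit is zero.** Fix $0<\epsilon\le1/2$. Cover $\mathcal X$ by finitely many open balls $B_j$, with centers $x_j$, on which $\|\Phi-\Phi(x_j)\|\le\epsilon$. On $B_j$ we have $|f_t-f_t(x_j)|\le2\rho\epsilon$.

Take $\varphi$ from Assumption 1(b) for $B_j$, and put $Z_t=S_tP_t\varphi$. By (13) and Lemma 2, $Z_t\to\infty$. Define

$$\xi_t=\frac{Z_{t+1}-Z_t}{Z_t+1+Kn}\in[0,1].$$

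Since $\xi_t\le\log\frac{Z_{t+1}+1}{Z_t+1}$, we have $\sum_{t<T}\xi_t\le\log(S_T+1)=(1+o(1))\sum_{t<T}\eta_t$. Assumption 1(b) also gives $\mathbb E_t\xi_t\ge(1-o(1))\,\eta_t\,(f_t(x_j)-2\rho\epsilon)$. By Lemma 2,

$$\limsup_{T\to\infty}\frac{\sum_{t<T}\eta_tf_t(x_j)}{\sum_{t<T}\eta_t}\le1+2\rho\epsilon.$$

Choose a measurable partition with cells $A_j\subset B_j$, and average these inequalities with weights $Q(A_j)$. By (13),

$$\sum_jQ(A_j)f_t(x_j)\ge Qf_t-2\rho\epsilon=1+\rho\|Q\Phi-\mu_t\Phi\|^2-2\rho\epsilon.$$

Hence $E\le4\epsilon$ almost surely, and so $E=0$. By compactness and injectivity, $P_t$ and $\mu_t$ converge weakly to $Q$. On a compact space this is convergence in every $\mathbb W_p$. ∎

### B.6 Proof of Theorem 4

**Step 1: One dimension.** Let the model be $\mathcal N(0,1)$, with density $\phi$ and distribution function $F$. A record $u$ is paired with a candidate $y$ exactly when the other two candidates lie both below or both above the pair. The kept point therefore has density

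$$3\big[F(u\wedge y)^2+(1-F(u\vee y))^2\big]\phi(y).$$

Its $u$-derivative is $6\phi(u)\big(F(u)-\mathbf 1\{y<u\}\big)\phi(y)$. Let $h_1(u)$ and $h_2(u)$ be the means of $y$ and $y^2-1$ under this density. Integration gives $h_1'(u)=\frac3\pi e^{-u^2}$ and $h_2'(u)=\frac3\pi ue^{-u^2}$. By the exchangeability argument in (3), both $h_j$ have mean zero when $u\sim\mathcal N(0,1)$. Thus

$$h_1(u)=\frac3\pi\int_0^ue^{-y^2}dy,\qquad h_2(u)=\frac3{2\pi}\big(3^{-1/2}-e^{-u^2}\big).$$

Let $u\sim\mathcal N(a,s^2)$, and put $w=1+2s^2$ and $b=a^2/w$. Since $\mathbb Ee^{-u^2}=w^{-1/2}e^{-b}$, the means $G_j=\mathbb Eh_j(u)$ are

$$G_1=\frac3\pi\int_0^{a/\sqrt w}e^{-y^2}dy,\qquad G_2=\frac3{2\pi}\big(3^{-1/2}-w^{-1/2}e^{-b}\big).$$

We claim that

$$D(a,s):=aG_1+\tfrac12(a^2+s^2-1)G_2>0\qquad\text{unless }(a,s)=(0,1).$$

For $a=0$, $G_2$ has the sign of $s^2-1$, which proves the claim. For $a\ne0$ we have $aG_1\ge\frac3\pi be^{-b}>0$, and there are two cases.

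- If $a^2+s^2\ge1$, then $we^{2b}\ge w(1+2b)\ge3$, so $G_2\ge0$.
- If $a^2+s^2<1$, then $w<3$ and $b<1$. So $G_2\le\frac{\sqrt3}{2\pi}b$, and $D\ge\big(\frac3e-\frac{\sqrt3}4\big)\frac b\pi>0$.

Near $(0,1)$, the leading part of $D$ is $\frac{\sqrt3}\pi a^2+\frac1{4\sqrt3\pi}(s^2-1)^2$. Hence on each compact subset of $\mathbb R\times(0,\infty)$ there is a $c'>0$ with

$$D(a,s)\ge c'\big(a^2+(s^2-1)^2\big).\tag{14}$$

**Step 2: Descent of the divergence.** Let $H_t=\mathrm{KL}(Q\|\mu_t)$, with $t\ge1$ so that $\eta=\eta_t\le1/2$. Whiten the coordinates so that $\mu_t=\mathcal N(0,I)$ and $Q=\mathcal N(a,\Gamma)$, and put $B=\Gamma+aa^\top$. The Gaussian formula for $H_t$, together with $\log x\le x/2$, gives $\operatorname{Tr}B\le4H_t+2d$.

Let $\bar y$ and $M$ be the first and second moments of $Y_t$. The next model has mean $\eta\bar y$ and covariance

$$I+E=(1-\eta)I+\eta M-\eta^2\bar y\bar y^\top\succeq I/2.$$

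Use $\log\det(I+E)\le\operatorname{Tr}E$ and $(I+E)^{-1}\preceq I-E+2E^2$. Each kept point has density at most three times the standard Gaussian density, so all moments of $\bar y$ and $M$ are bounded. We obtain

$$\mathbb E_tH_{t+1}\le H_t-\eta\,\mathbb E_t\Big[a^\top\bar y+\tfrac12\operatorname{Tr}\big((B-I)(M-I)\big)\Big]+C\eta^2(1+H_t).$$

A direction $v$ becomes $\theta=\Sigma_t^{1/2}v/\|\Sigma_t^{1/2}v\|$ after whitening. Given $\theta$, selection leaves the orthogonal coordinates independent and standard normal. After averaging over silos, the record has law $Q$. By Step 1, the expectation of the bracket is

$$\mathbb E_\theta\,D\big(a^\top\theta,\ \sqrt{\theta^\top\Gamma\theta}\big)\ge0.$$

On $\{H_t\le h\}$, the quantities $a,\Gamma,\Gamma^{-1}$ and the condition number of $\Sigma_t$ are bounded. The density of $\theta$ on the sphere is then bounded below. By (14), the last expectation is at least a constant times $\|a\|^2+\|\Gamma-I\|_F^2$, and hence at least $c_hH_t$ for some $c_h>0$.

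**Step 3: Convergence.** By Lemma 1, $H_t$ converges and the descent terms are summable. Each path is bounded, so $\sum\eta_tH_t<\infty$ and $H_t\to0$.

Take $0<\varepsilon<\min\{c_1,1\}$ and $U_t=t^\varepsilon H_t$. Since $\eta_t\sim1/t$, for large $t$,

$$\mathbb E_tU_{t+1}\le\big(1+Ct^{-2}+Ct^{-1}\mathbf 1\{H_t>1\}\big)U_t+Ct^{\varepsilon-2}.$$

The indicator is nonzero only finitely often. By Lemma 1, $U_t$ is almost surely bounded. ∎

### B.7 Proof of Theorem 5

The pool grows geometrically, and $\eta_t\to\eta=\lambda/(1+\lambda)$. Since $c>\gamma$, we can choose $\lambda<1$ so small that $(1-c\eta)(1-\eta)^{-\gamma}<1$. The statements below hold almost surely for all large $t$, uniformly over cells.

**Step 1: Concentration.** For a cell $C$, let $A_k(C)$ count the records of silo $k$ in $C$, and let $B_k(C)$ count its examined candidates there. Consider each $B_k(C)$, the sum $A(C)=\sum_kA_k(C)$, and the number of unexamined candidates in $C$.

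By the learner's floor and the positivity of the density, these counts have conditional means $\Omega(S_t^{1-\gamma d}/t)$. Chernoff's bound and Borel–Cantelli place all of them within a factor $1+o(1)$ of their means. Since $\sum_k\min(A_k,B_k)\ge\min(A,\min_kB_k)$,

$$Y_t(C)\ge(1-o(1))\big[(1-c)\mu_t(C)+c\min\{Q(C),\ \mu_t(C)/\theta_0\}\big].\tag{15}$$

In particular, each cell receives $\Omega(S_t^{1-\gamma d}/t)$ synthetic points.

**Step 2: Every cell recovers.** Let $R_t$ be the minimum of $P_t(C)/Q(C)$ over cells of level $\ell_t$. The learner's normalizing constant is at most $1+1/(t+1)$, so $\mu_t(C)\ge(1-o(1))P_t(C)$. Fix $\theta\in(\theta_0,1)$ and put $\beta=c\eta(1/\theta-1)$. By (1) and (15), every cell of level $\ell_t$ satisfies

$$P_{t+1}(C)/Q(C)\ge(1-o(1))(1+\beta)\min\{R_t,\theta\}.$$

The level increases by at most one per generation. Through generation $t$, no decision has used information finer than level $\ell_t$. Given all level-$\ell_t$ labels, the synthetic points are therefore independent and uniform in their cells. By Chernoff's bound, each child cell receives a fraction $(1+o(1))2^{-d}$ of its parent's points, the initial $S_0$ points being negligible. The same is true of $Q$-mass, since the density is uniformly continuous and bounded below.

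Hence $R_{t+1}>0$ and $R_{t+1}\ge(1+\beta/2)\min\{R_t,\theta\}$. It follows that eventually $R_t\ge\theta$.

**Step 3: Contraction.** From then on, for large $t$, the floor is inactive and $\mathbb W_1(\mu_t,P_t)\le\sqrt d\,2^{-\ell_t}=O(S_t^{-\gamma})$. Since $\theta>\theta_0$, Step 1 gives $B_k(C)\ge A(C)$. Every record is thus paired with a candidate at distance $O(S_t^{-\gamma})$.

Apply Lemma 4, McDiarmid's inequality and Borel–Cantelli. The empirical measure of the unexamined candidates is within $O(S_t^{-\gamma})$ of $\mu_t$, and that of silo $k$'s records is within $O(S_t^{-\gamma})$ of $Q_k$. Joint convexity of $\mathbb W_1$ and (1) give

$$\mathbb W_1(P_{t+1},Q)\le\big(1-c\eta+o(1)\big)\,\mathbb W_1(P_t,Q)+O(S_t^{-\gamma}).$$

Multiply by $S_{t+1}^\gamma$. By the choice of $\lambda$, the sequence $S_t^\gamma\,\mathbb W_1(P_t,Q)$ is bounded. The bound for $\mu_t$ follows from the triangle inequality. ∎
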